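# FROM NOISELESS LEARNING CURVES TO MINIMAX RATES UNDER MARGIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an arbitrary classification algorithm can be made to work under label noise, when only its behaviour without noise is known. Suppose that, trained on $n$ inputs labeled by the Bayes classifier, the algorithm has expected disagreement at most $\varepsilon(n)$ with that classifier and expected excess risk at most $\phi(n)$. Suppose also that the margin is at most $t$ with probability at most $G(t)$. We assume finitely many labels, curves that decay at polynomial speed, and a doubling function $G$ that is compatible with the curves and satisfies $G(1/2)=1$.

We relabel $N$ noisy examples by a cross-validation criterion and rerun the algorithm. The expected excess risk is then at most a constant times
$$\int_0^1\ \sup_{n>0}\ \min\Big\{\varepsilon(n),\ \frac{\phi(n)}{t},\ G(t)\,e^{-Nt^2/n}\Big\}\,dt .$$
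If moreover $n\varepsilon(n)$ stays above a suitable constant, there is an algorithm for which no estimator improves on this order. The two bounds have no logarithmic gap. The formula contains the known margin rates for VC classes, for classes of small bracketing entropy, and for Hölder regression functions of order at most one. Adapting to unknown $(\varepsilon,\phi,G)$ costs an additive term equal to the rate of a model of dimension $\log\log N$. The estimator is not computationally efficient.

**Contents.** 1. Setup and notations. 2. The different ways of obtaining rates under label noise. 3. Classification by relabeling. 4. A relative bound for all relabelings. 5. Explicit rates. 6. Proofs.

2020 *Mathematics Subject Classification.* 62H30, 68Q32, 62C20.

*Key words and phrases.* Learning curves, relative PAC-Bayesian bounds, compression schemes, margin conditions, oracle inequalities, minimax rates.

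## 1. Setup and notations

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be independent with common law $\mathbb P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Here $\mathcal X$ is a measurable space and $\mathcal Y=\{0,\dots,q-1\}$ with $q\ge2$. The empirical distribution is $\bar{\mathbb P}$, and $\mathbb Ph$ is the integral of $h$ under $\mathbb P$. For classifiers $f,g:\mathcal X\to\mathcal Y$, put
$$R(f)\triangleq\mathbb P[Y\ne f(X)],\qquad r(f)\triangleq\bar{\mathbb P}[Y\ne f(X)],\qquad \mathbb P_{f,g}\triangleq\mathbb P[f(X)\ne g(X)].$$
We fix a measurable Bayes classifier $f^*$ and write $\mathcal E(f)\triangleq R(f)-R(f^*)$. The *margin* at $x$ is
$$\gamma(x)\triangleq\mathbb P(Y=f^*(x)\,|\,X=x)-\max_{y\ne f^*(x)}\mathbb P(Y=y\,|\,X=x).$$
Every classifier $f$ satisfies
$$\mathbb P\big[\gamma\,\mathbb 1_{f\ne f^*}\big]\le\mathcal E(f)\le\mathbb P_{f,f^*}.\tag{1.1}$$

An *algorithm* is a measurable map $A:\bigcup_{n\ge0}\mathcal Z^n\times\mathcal X\to\mathcal Y$. It turns any training sequence, possibly empty, into a classifier. It need not be symmetric or stable, and it need not take its values in a given model. Let $A_n^f$ be its output on $(X_i,f(X_i))_{i\le n}$, where the $X_i$ are independent with the marginal law of $X$.

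**Definition 1.1.** The *noiseless learning curves* of $A$ at $f$ are
$$\varepsilon_n(f)\triangleq\mathbb E\,\mathbb P_{A_n^f,f},\qquad\phi_n(f)\triangleq\mathbb E\,\mathcal E(A_n^f).$$

For $f=f^*$, the first curve counts the mistakes that $A$ makes when it is taught with perfect labels. The second curve weights each mistake by its cost. It is much smaller than the first when the mistakes fall where the margin is small.

The expectation $\mathbb E$ includes the randomization of the estimators. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

Section 2 reviews earlier work. Section 3 gives the estimators and the main theorems. Section 4 states the deviation inequality behind them, and Section 5 computes examples. The proofs are in Section 6.

## 2. The different ways of obtaining rates under label noise

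### 2.1. Starting from a model.

Under the margin condition $\mathbb P(\gamma\le t)\le Ct^\alpha$, optimal rates are known in several settings.

- If $f^*$ lies in a class with bracketing entropy of order $u^{-\varrho}$, $\varrho<1$, the rate is $N^{-(1+\alpha)/(2+\alpha+\alpha\varrho)}$ [16, 18].
- If $f^*$ lies in a class of VC dimension $d$, the rate is $(d/N)^{(1+\alpha)/(2+\alpha)}$. The logarithmic factor in the upper bound of [17] was removed recently in [11].
- If the regression function is $\beta$-Hölder in dimension $D$, the marginal is regular and $\alpha\beta\le D$, the rate is $N^{-\beta(1+\alpha)/(2\beta+D)}$ [4, 8].

Each setting comes with its own measure of complexity and its own estimator. None of these results says what to do with a given algorithm that learns well from clean labels and overfits noisy ones.

### 2.2. Starting from an algorithm.

Audibert [2, Section 3.1] addressed this problem with compression schemes [15]. He runs the algorithm on all relabeled subsamples. He then compares the outputs through relative bounds whose variance term is the disagreement between two classifiers. A subsample of size $n$ is charged a complexity of order $n\log N$. His motivating examples include the nearest neighbor rule and unpruned trees, and he expects the variance term to help most on noisy problems. The resulting oracle inequality does not tell which rate a given algorithm will reach.

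Hopkins, Kane, Lovett and Mahajan [14] also run a noiseless learner on relabelings of a sample, under arbitrary assumptions on the marginal. They show that if $n$ clean examples give accuracy $u$, then $O(n/u^2)$ noisy examples give excess risk of order $u$. For a learning curve $n^{-a}$, this yields the rate $N^{-a/(1+2a)}$. Hanneke, Meng and Shaeiri [10] give a reduction for unbounded label sets, and also study Massart and Tsybakov noise in the multiclass PAC framework.

The bounds of [2] and [14] lose polynomial factors for two reasons.

- They charge for every label of the subsample, although the algorithm could have predicted most of these labels.
- They use one subsample size for each classifier, although the fluctuations of the empirical risk occur at all scales.

### 2.3. Starting from the learning curves.

We use the curves of Definition 1.1 as the only measure of complexity. Theorem 3.1 is an oracle inequality in terms of these curves, valid for every algorithm and every distribution with finitely many labels.

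Under the regularity conditions of Definition 3.1, Theorem 3.2 turns this inequality into the rate displayed in the abstract. Theorem 3.3 shows that the rate is optimal, in the worst case over algorithms, as long as $n\varepsilon(n)$ is not too small. We know of no earlier result that gives the minimax rate as a function of the learning curves and the margin distribution.

Several ingredients have a history.

- Correcting labels by cross-validation is a common heuristic [6].
- Describing labels by the mistakes of a predictor is the device of [5].
- Covering bounds are derived from prediction rules in [12] and [1].
- Relative bounds for compression schemes come from [2], their chaining from [3], and distribution-dependent priors from Catoni [7].
- Separating regions according to their noise level is central in [11].
- Our lower bound combines, over many scales, sparse families of the type used in [17].

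The new step is to chain the outputs of the algorithm on subsamples of increasing size, with a prior that follows the algorithm where the margin is small and follows $f^*$ elsewhere. The cross-validation errors then control both the variances and the complexities along the chain.

## 3. Classification by relabeling

### 3.1. The estimator.

A *relabeling* is a vector $y\in\mathcal Y^N$. Let $0\le n<N$, and let $(i_1,\dots,i_n,i)$ be a uniformly random tuple of distinct indices. Let $g$ be the output of $A$ on $(X_{i_1},y_{i_1}),\dots,(X_{i_n},y_{i_n})$. Averaging over the tuple only, define
$$e_n(y)\triangleq\Pr[g(X_i)\ne y_i],\qquad r_n(y)\triangleq\Pr[g(X_i)\ne Y_i].$$
Both quantities are observable. The first measures how easily $A$ learns $y$. The second measures how well the result predicts the observed labels.

Put $t_j\triangleq2^{-j}$. A *schedule* is a quadruple $s=(J,k,u,v)$ of positive integers with $k\le J$ and $v\le u$. For $1\le j\le J$, define
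$$\begin{cases}
w_j\triangleq t_j\wedge t_k,\qquad \ell_j\triangleq u+v(J-j),\qquad n_j\triangleq\big\lfloor Nt_jw_j/\ell_{j\vee k}\big\rfloor,\\[2pt]
M_j\triangleq w_j/t_j,\qquad \mu_j\triangleq M_j-M_{j-1}\quad\text{with }M_0\triangleq0 .
\end{cases}$$
The $\mu_j$ form a probability distribution on $\{1,\dots,k\}$. Let $\rho_y$ be the law of the classifier obtained by drawing $j$ from $\mu$ and training $A$ on $n_j$ distinct random examples $(X_i,y_i)$, taken in random order.

**Algorithm 3.1.** *Let $\hat y$ be the lexicographically first minimizer over $\mathcal Y^N$ of*
$$\operatorname{Crit}(y)\triangleq\sum_{j=1}^J\mu_j\,r_{n_j}(y)+82\sum_{j=1}^Jw_j\,e_{n_j}(y).$$
*Return a classifier $\hat f_s$ drawn from $\rho_{\hat y}$.*

For $\xi\in[0,1/4]$, introduce the noise term
$$V_\xi(x)\triangleq7t_J\,\mathbb 1_{\xi\gamma(x)<134t_J}+24q\sum_{j=1}^Jw_je^{-\ell_j}\,\mathbb 1_{\xi\gamma(x)<134t_j}.$$

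**Theorem 3.1.** *For every algorithm $A$, distribution $\mathbb P$, schedule $s$, classifier $f$ and $\xi\in[0,1/4]$,*
$$(1-\xi)\,\mathbb E\,\mathcal E(\hat f_s)\le\sum_{j=1}^J\mu_j\,\phi_{n_j}(f)+82\sum_{j=1}^Jw_j\,\varepsilon_{n_j}(f)+\mathbb PV_\xi .$$

*Proof.* See Section 6.2. □

*Remark 3.1.* The estimator depends on neither $f$ nor $\xi$, and it is always an output of $A$. The right-hand side is linear in the two curves, and it involves them only for the actual distribution and for the one classifier $f$. The minimization over $\mathcal Y^N$ takes exponential time.

### 3.2. The minimax rate.

**Definition 3.1.** Let $p\ge2$. A triple $(\varepsilon,\phi,G)$ of functions on $(0,\infty)$ is *$p$-regular* if the following conditions hold.

- **(R1)** Each $h\in\{\varepsilon,\phi\}$ is positive and satisfies $h(1)\ge1$. Moreover, $\lambda^{-p}\le h(\lambda n)/h(n)\le\lambda^{-1/p}$ for all $n>0$ and $\lambda\ge1$.
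- **(R2)** $G$ is nondecreasing with values in $[0,1]$, and $G(1/2)=1$. Moreover, $G(2t)\le p\,G(t)$ whenever $G(t)>0$.
- **(R3)** $\varepsilon(n)\le p\,[G(t)+\phi(n)/t]$ for all $n>0$ and $0<t\le1$.

We denote by $\mathcal P(A,\varepsilon,\phi,G)$ the set of distributions such that, for all integers $n\ge1$ and all $t>0$,
$$\varepsilon_n(f^*)\le\varepsilon(n),\qquad\phi_n(f^*)\le\phi(n),\qquad\mathbb P(\gamma\le t)\le G(t).$$

Condition (R2) allows Tsybakov's condition, Massart's condition $G=\mathbb 1_{[h,\infty)}$ with $h\le1/2$, and the absence of any margin condition, $G\equiv1$. Since $G(1/2)=1$, noise of constant size is always permitted.

By (1.1), the true curves satisfy $\varepsilon_n(f^*)\le G(t)+\phi_n(f^*)/t$. Condition (R3) asks the upper bounds to respect this relation too. It holds automatically for $\phi=\varepsilon$, which is the choice to make when only the first curve is known.

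Define
$$\Delta(t)\triangleq\sup_{n>0}\min\Big\{\varepsilon(n),\ \frac{\phi(n)}t,\ G(t)e^{-Nt^2/n}\Big\},\qquad\mathcal R_N\triangleq\int_0^1\Delta(t)\,dt.\tag{3.1}$$

**Theorem 3.2.** *Let $(\varepsilon,\phi,G)$ be $p$-regular and $N\ge1$. There is a schedule $s$, depending only on $(\varepsilon,\phi,G,p,N)$, such that for every algorithm $A$,*
$$\sup_{\mathbb P\in\mathcal P(A,\varepsilon,\phi,G)}\mathbb E\,\mathcal E(\hat f_s)\le C\,\mathcal R_N ,$$
*where $C$ depends only on $p$ and $q$.*

*Proof.* See Section 6.4. □

For the converse, take $\mathcal X=\mathbb N$. Let $A^\circ$ be the algorithm that returns the label of the first occurrence of $x$ in the training sequence, and returns $0$ if $x$ does not occur.

**Theorem 3.3.** *There are constants $c,C_0>0$, depending only on $p$, with the following property. Let $(\varepsilon,\phi,G)$ be $p$-regular, with $n\varepsilon(n)\ge C_0$ for all $n\ge1$. Then, for every $N\ge1$,*
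$$\inf_{\hat f}\ \sup_{\mathbb P\in\mathcal P(A^\circ,\varepsilon,\phi,G)}\mathbb E\,\mathcal E(\hat f)\ge c\,\mathcal R_N .$$
*The infimum is over all randomized estimators based on $N$ examples, even those that know the law of $X$.*

*Proof.* See Section 6.5. □

Under the assumptions of Theorem 3.3, we therefore have
$$\sup_{(\mathcal X,A)}\ \inf_{\hat f}\ \sup_{\mathbb P\in\mathcal P(A,\varepsilon,\phi,G)}\mathbb E\,\mathcal E(\hat f)\asymp\mathcal R_N ,$$
with constants depending only on $p$ and $q$. This is a worst-case statement. For a particular algorithm, a better rate may be possible.

*Remark 3.2.* Formula (3.1) can be read as follows. Consider regions of mass $1/n$ and margin $t$. The algorithm needs about $n$ clean examples to find such regions, so their total mass is limited by $\varepsilon(n)$ and by $\phi(n)/t$. With $N$ noisy examples, each region can be confused with exponentially many others, the exponent being of order $Nt^2/n$. All of these must fit in a set of mass $G(t)$. Hence $\Delta(t)$ is the mass that can stay hidden at margin $t$.

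*Remark 3.3.* For $G\equiv1$ and $\phi=\varepsilon$, the proof of Theorem 3.2 selects $k=1$. We can then apply Theorem 3.1 with $\xi=0$ and use $\phi_n(f)\le\mathcal E(f)+\varepsilon_n(f)$. This gives
$$\mathbb E\,R(\hat f_s)\le R(f)+C\mathcal R_N$$
for every $\mathbb P$ and every $f$ such that $\varepsilon_n(f)\le\varepsilon(n)$ for all $n\ge1$, whether or not $f$ is a Bayes classifier.

### 3.3. Choosing the schedule from the data.

Suppose that $2N$ examples are available. We aggregate the schedules with the rule of Gaillard, Stoltz and van Erven [9]. For a schedule $s=(J,k,u,v)$ and an integer $i\ge1$, let $\nu(s,i)\triangleq\frac1{13}(Jkuvi)^{-2}$. These weights have total mass less than one.

**Algorithm 3.2.** *Compute all the $\hat f_s$ from $Z_1,\dots,Z_N$, and set $W_0\equiv1$. For $m=1,\dots,N$, let $\pi_m$ be the probability distribution on pairs $(s,i)$ proportional to $\nu(s,i)\,t_i\,W_{m-1}(s,i)$, and set*
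$$\begin{aligned}
x_m(s)&\triangleq\sum_{s',i'}\pi_m(s',i')\,\mathbb 1_{\hat f_{s'}(X_{N+m})\ne Y_{N+m}}-\mathbb 1_{\hat f_s(X_{N+m})\ne Y_{N+m}},\\
W_m(s,i)&\triangleq W_{m-1}(s,i)\,[1+t_ix_m(s)].
\end{aligned}$$
*Draw $(s,i)$ from $\frac1N\sum_m\pi_m$ and return $\bar f\triangleq\hat f_s$.*

**Theorem 3.4.** *For every $p$-regular triple $(\varepsilon,\phi,G)$, every algorithm $A$ and every $\mathbb P\in\mathcal P(A,\varepsilon,\phi,G)$,*
$$\mathbb E\,\mathcal E(\bar f)\le C\Big[\mathcal R_N+\inf_{0<t\le1}\Big\{tG(t)+\frac{\log\log(16N)}{Nt}\Big\}\Big],$$
*where $C$ depends only on $p$ and $q$.*

*Proof.* See Section 6.6. □

Algorithm 3.2 has no tuning parameter. For $G(t)\asymp t^\alpha\wedge1$, the additional term is of order $(\log\log N/N)^{(1+\alpha)/(2+\alpha)}$. We do not claim that this term is necessary.

## 4. A relative bound for all relabelings

The upper bounds follow from one deviation inequality. It compares each randomized classifier $\rho_y$ with $f^*$, simultaneously for all $q^N$ relabelings. We write $\rho_y\mathcal E$ for the mean excess risk under $\rho_y$.

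**Theorem 4.1.** *Fix $A$, $\mathbb P$, a schedule $s$ and $\xi\in[0,1/4]$. There is a function $U$ of the sample with $\mathbb E\exp(Nt_JU/6)\le1$ such that, for every $y\in\mathcal Y^N$,*
$$(1-\xi)\,\rho_y\mathcal E\le\operatorname{Crit}(y)-r(f^*)+\bar{\mathbb P}V_\xi+U.\tag{4.1}$$
*In particular, with probability at least $1-\delta$, inequality (4.1) holds for all $y$ with $U$ replaced by $6\log(\delta^{-1})/(Nt_J)$.*

*Proof.* See Section 6.1. □

*Remark 4.1.* No prior and no capacity of a model appears in (4.1). The prior used in the proof depends on $\mathbb P$, but its complexity is bounded by the observable errors $e_{n_j}(y)$ and by the noise term.

*Remark 4.2.* The levels $j>k$ form a chain from $f^*$ to the subsample of size $n_k$. The levels $j<k$ use larger subsamples and receive geometrically small weights $\mu_j$. They discourage relabelings that depart from $f^*$ where the margin is large. This is how the proof avoids a logarithmic loss when $\phi$ is much smaller than $\varepsilon$.

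## 5. Explicit rates

### 5.1. Polynomial curves.

**Corollary 5.1.** *Let $d\ge1$, $0<a\le b$ and $\alpha\ge0$, with $\alpha(b-a)\le a$. Put*
$$\varepsilon(n)=(d/n)^a,\qquad\phi(n)=(d/n)^b,\qquad G(t)=1\wedge(2t)^\alpha .$$
*This triple is $p$-regular for some $p=p(a,b,\alpha)$. For $x\triangleq N/d\ge2$, with constants depending only on $(a,b,\alpha)$,*
$$\mathcal R_N\asymp\begin{cases}
x^{-\frac{a(1+\alpha)}{2a+\alpha}}&\text{if }a>\frac12\ \text{ or }\ \alpha(b-a)=a,\\[4pt]
x^{-1/2}(\log x)^{3/2}&\text{if }a=\frac12\ \text{ and }\ \alpha(b-a)<a,\\[4pt]
\big(\frac{\log x}{x}\big)^{\frac b{1+2(b-a)}}&\text{if }a<\frac12\ \text{ and }\ \alpha(b-a)<a.
\end{cases}$$
*Algorithm 3.1 attains these rates for every algorithm $A$. If $a\le1$ and $d$ exceeds a constant depending on $(a,b,\alpha)$, they are minimax for $A^\circ$. If $a<1$ and $\alpha>0$, the additional term of Theorem 3.4 is negligible as $N\to\infty$.*

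*Proof.* See Section 6.7. □

The exponent $a=1/2$ separates two regimes. Above it, the margin exponent affects the rate and $b$ does not. Below it, as long as $\alpha(b-a)<a$, the exponent $b$ affects the rate and the margin exponent does not.

For instance, when $b=a<1/2$, the rate is $(\log N/N)^a$ for every $\alpha$. Noise then costs exactly a logarithmic factor in the sample size, and no polynomial margin condition removes this cost. The general reduction of [14] gives $N^{-a/(1+2a)}$ here.

### 5.2. Three classical settings.

The rates in this subsection are known. We show that each one follows from an elementary noiseless estimate. Labels are binary. Multiplying $\varepsilon$, $\phi$ and $G$ by a constant, and truncating $G$ at $1$, changes $\mathcal R_N$ by at most that constant.

*VC classes.* If $f^*$ belongs to a suitably measurable class of VC dimension $d\ge1$, the one-inclusion algorithm has $\varepsilon_n(f^*)\le d/(n+1)$ [13]. The choice $a=b=1$ gives $(d/N)^{(1+\alpha)/(2+\alpha)}$. This is the rate of [11], obtained here in expectation.

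Now take $G=\mathbb 1_{[h,\infty)}$ with $h\le1/2$ and $Nh^2\ge d$. Solving $d/n=e^{-Nt^2/n}$ gives $\Delta(t)\asymp\frac d{Nt^2}\log\frac{eNt^2}d$ for $t\ge h$. Hence $\mathcal R_N\asymp\frac d{Nh}\log\frac{eNh^2}d$, as in [17].

*Bracketing entropy.* Suppose that $f^*$ lies in a class covered, for each $u\le1$, by $\exp(Cu^{-\varrho})$ brackets of mass at most $u$, where $\varrho<1$. If a member of the class is at distance more than $2u$ from $f^*$, then all members of its bracket disagree with $f^*$ on a common set of mass more than $u$. A rule that returns a consistent member of the class therefore has error more than $2u$ with probability at most $\exp(Cu^{-\varrho}-nu)$. Thus we may take $a=b=1/(1+\varrho)$, which gives the rate of [16, 18].

*The nearest neighbor rule.* Let $\mathcal X$ be a separable metric space. Suppose that, on the support of $X$, the regression function is $\beta$-Hölder with $\beta\le1$ and balls of radius $u\le1$ have mass at least $cu^D$. Suppose also that $\mathbb P(\gamma\le t)\le Ct^\alpha$ with $\alpha>0$.

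On the support, $f^*$ is constant on a ball of radius of order $\gamma(x)^{1/\beta}$ around $x$. The 1-nearest neighbor rule trained on clean labels thus errs at $x$ with probability at most $\exp(-c'n\gamma(x)^{D/\beta})$. Integrating gives
$$a=\alpha\beta/D,\qquad b=(1+\alpha)\beta/D,\qquad\text{so that}\quad\alpha(b-a)=a.$$
The relabeled rule therefore attains $N^{-\beta(1+\alpha)/(2\beta+D)}$, the rate of [4], with no logarithmic factor. When $\alpha\beta<D$, Algorithm 3.2 attains it without knowing $\alpha$, $\beta$ or $D$. This confirms, for the present estimator, the expectation expressed in [2] about this rule. When $\alpha\beta<D/2$, the first curve alone would give a polynomially slower rate.

## 6. Proofs

### 6.1. Proof of Theorem 4.1.

#### 6.1.1. *Preliminary lemma.*

Put
$$\kappa_j\triangleq\frac{M_jn_j}{Nt_j},\qquad\psi(t)\triangleq\sum_{j=1}^J\mu_j\,(t\wedge t_j).$$
Sums over levels stop at $J$.

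**Lemma 6.1.** *For $1\le j\le J$,*
$$\text{(a) }\kappa_j\ell_j\le w_j,\qquad\text{(b) }\sum_{i>j}\kappa_i\le3w_j,\qquad\text{(c) }\ell_j\sum_{i>j}\kappa_i\le10\,\psi(t_j),\qquad\text{(d) }\psi(t_j)\ge t_J .$$

*Proof.* We have $\kappa_j\le2^{j-k}t_k/\ell_k$ for $j\le k$, and $\kappa_j\le t_j/\ell_j$ for $j\ge k$. Since $v\le u$, we also have $1\le\ell_j\le(1+i-j)\ell_i$ for $j\le i$. These inequalities give (a) and (b). Assertion (d) holds because $\psi$ is nondecreasing and $\psi(t_J)=t_J$.

For (c), suppose first that $j\ge k$. Then $\psi(t_j)=t_j$ and
$$\ell_j\sum_{i>j}\kappa_i\le t_j\sum_{m\ge1}(1+m)2^{-m}=3t_j .$$
Suppose now that $j<k$. Then $\sum_{i>j}\kappa_i\le(2+3)\,t_k/\ell_k$, so the left-hand side of (c) is at most $5(1+k-j)t_k$. On the other hand, $\mu_it_i\ge t_k/2$ for every $i\le k$. Hence $\psi(t_j)\ge\sum_{i=j}^k\mu_it_i\ge(1+k-j)t_k/2$. □

#### 6.1.2. *The chain and the prior.*

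Let $I=(I_0,I_1,\dots,I_J)$ be a uniformly random partition of $\{1,\dots,N\}$ into ordered blocks, with $|I_j|=n_j$ for $j\ge1$. It is independent of the data, and $\mathbb E_I$ denotes the average over it. Since $\sum_jn_j\le N\sum_jt_j^2\le N/3$, we have $|I_0|\ge2N/3$. Let $\bar{\mathbb P}'$ be the empirical distribution of $(Z_i)_{i\in I_0}$.

Given $y$, let $g_j$ be the output of $A$ on $(X_i,y_i)_{i\in I_j}$ for $1\le j\le J$, and put $g_{J+1}\triangleq f^*$. Define the noise level of a point by
$$\iota(x)\triangleq\min\{j\ge1:67t_j\le\xi\gamma(x)\},$$
with $\min\emptyset=\infty$ and $t_\infty=0$. Note that $\iota(x)\ge j$ implies $\xi\gamma(x)<134t_j$.

At level $j$, we use the reference label
$$h_j(x)\triangleq\begin{cases}f^*(x)&\text{if }\iota(x)<j,\\ g_{j+1}(x)&\text{otherwise.}\end{cases}$$
Let $P_j(\cdot\,|\,x)$ be the probability distribution on $\mathcal Y$ proportional to $y'\mapsto\exp\big(-\ell_{j\wedge\iota(x)}\mathbb 1_{y'\ne h_j(x)}\big)$. Then
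$$-\log P_j(y'|x)\le\ell_{j\wedge\iota(x)}\,\mathbb 1_{y'\ne h_j(x)}+q\,e^{-\ell_{j\wedge\iota(x)}}.\tag{6.1}$$
Put
$$L_j\triangleq-\sum_{i\in I_j}\log P_j(y_i|X_i),\qquad\mathcal K_j\triangleq\sum_{m=j}^JL_m .$$
The objects $g_j$, $g_{j+1}$ and $\mathcal K_j$ depend on $y$ only through its restriction to $I_j\cup\dots\cup I_J$. Summing over the labels of $I_j$, then over those of $I_{j+1}$, and so on, shows that the weights $e^{-\mathcal K_j}$ of these restrictions add up to one.

#### 6.1.3. *Deviation of one link.*

We use the modified loss
$$\mathcal L_g(x,y')\triangleq\mathbb 1_{g(x)\ne y'}-\xi\gamma(x)\,\mathbb 1_{g(x)\ne f^*(x)} .$$
Let $\mathcal W_j\triangleq\mathcal L_{g_j}-\mathcal L_{g_{j+1}}$. Then $|\mathcal W_j|\le\frac54\mathbb 1_{g_j\ne g_{j+1}}$.

Fix $I$ and $y$, and condition on $(X_i)_{i\notin I_0}$. Put $\lambda=t_j/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,
$$\mathbb P\exp(-\lambda\mathcal W_j-\lambda^2\mathcal W_j^2)\le1-\lambda\mathbb P\mathcal W_j\le\exp(-\lambda\mathbb P\mathcal W_j).$$
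We have $\lambda\mathcal W_j^2\le t_j\mathbb 1_{g_j\ne g_{j+1}}$ and $\lambda|I_0|\ge Nt_j/3$. Independence and Jensen's inequality therefore give, conditionally,
$$\mathbb E\exp\Big\{\frac{Nt_j}3\Big[(\mathbb P-\bar{\mathbb P}')\mathcal W_j-t_j\bar{\mathbb P}'_{g_j,g_{j+1}}\Big]\Big\}\le1 .$$
Define
$$D_j\triangleq\max_y\Big\{(\mathbb P-\bar{\mathbb P}')\mathcal W_j-t_j\bar{\mathbb P}'_{g_j,g_{j+1}}-\frac{3\mathcal K_j}{Nt_j}\Big\}.$$
Summing the previous inequality with the weights $e^{-\mathcal K_j}$ gives $\mathbb E\exp(Nt_jD_j/3)\le1$ for each fixed $I$.

Let $U\triangleq\mathbb E_I\sum_jM_jD_j$. We have
$$\frac{Nt_J}6\sum_jM_jD_j=\sum_j\frac{M_jt_J}{2t_j}\cdot\frac{Nt_jD_j}3,\qquad\sum_j\frac{M_jt_J}{2t_j}\le1 .$$
By convexity of the exponential, $\mathbb E\exp(Nt_JU/6)\le1$.

#### 6.1.4. *Summing the links.*

Fix $y$. Since $M_j=\sum_{i\le j}\mu_i$, we have
$$\sum_j\mu_j(\mathcal L_{g_j}-\mathcal L_{f^*})=\sum_jM_j\mathcal W_j .$$
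Moreover, $M_j$ is nondecreasing, so $\sum_{i\le j}M_i/t_i\le2M_j/t_j$. The definition of $D_j$ then yields
$$\begin{aligned}
\sum_j\mu_j\,\mathbb P(\mathcal L_{g_j}-\mathcal L_{f^*})\le{}&\sum_j\mu_j\,\bar{\mathbb P}'(\mathcal L_{g_j}-\mathcal L_{f^*})+\sum_jw_j\bar{\mathbb P}'_{g_j,g_{j+1}}\\&+\sum_j\frac{6M_j}{Nt_j}L_j+\sum_jM_jD_j .
\end{aligned}\tag{6.2}$$

We now average over $I$. Write $e_j$ for $e_{n_j}(y)$ when $j\le J$, and put
$$e_{J+1}\triangleq\frac1N\sum_i\mathbb 1_{y_i\ne f^*(X_i)},\qquad\Gamma_j\triangleq\mathbb E_I\,\bar{\mathbb P}'\big[\gamma\,\mathbb 1_{g_j\ne f^*}\big].$$
The block $I_j$, followed by a random element of any other given block, is a uniformly random tuple of distinct indices. This gives the following relations.

- By (1.1), the average of the left-hand side of (6.2) is at least $(1-\xi)\rho_y\mathcal E$.
- $\mathbb E_I\,\bar{\mathbb P}'(\mathcal L_{g_j}-\mathcal L_{f^*})=r_{n_j}(y)-r(f^*)-\xi\Gamma_j$.
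- Comparing both classifiers with $y$, we get $\mathbb E_I\,\bar{\mathbb P}'_{g_j,g_{j+1}}\le e_j+e_{j+1}$.
- By (6.1),
$$\mathbb E_IL_j\le n_j\Big[\ell_je_{j+1}+\frac1N\sum_{i:\,\iota(X_i)<j}\ell_{\iota(X_i)}\mathbb 1_{y_i\ne f^*(X_i)}+q\,\bar{\mathbb P}e^{-\ell_{j\wedge\iota}}\Big].$$

Introduce
$$B\triangleq\frac1N\sum_i\psi(t_{\iota(X_i)})\,\mathbb 1_{y_i\ne f^*(X_i)} .$$
Assertions (a) and (b) of Lemma 6.1 give, at every point,
$$\sum_j\kappa_je^{-\ell_{j\wedge\iota}}\le4\sum_{j\le\iota\wedge J}w_je^{-\ell_j}.$$
Using also (a) and (c) for the other two terms, we obtain
$$\sum_j\frac{6M_j}{Nt_j}\,\mathbb E_IL_j\le6\sum_jw_je_{j+1}+60B+24q\sum_jw_je^{-\ell_j}\,\bar{\mathbb P}(\iota\ge j).$$
Since $w_{j-1}\le2w_j$ and $w_J=t_J$,
$$\sum_jw_j(e_j+7e_{j+1})\le15\sum_jw_je_j+7t_Je_{J+1}.$$
By assertion (d), $t_Je_{J+1}\le t_J\bar{\mathbb P}(\iota>J)+B$. Altogether,
$$(1-\xi)\rho_y\mathcal E\le\sum_j\mu_j\big[r_{n_j}(y)-\xi\Gamma_j\big]-r(f^*)+15\sum_jw_je_j+67B+\bar{\mathbb P}V_\xi+U.\tag{6.3}$$

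It remains to absorb $B$. For each $j$ and each $i\in I_0$,
$$(t_{\iota(X_i)}\wedge t_j)\,\mathbb 1_{y_i\ne f^*(X_i)}\le t_{\iota(X_i)}\,\mathbb 1_{g_j(X_i)\ne f^*(X_i)}+t_j\,\mathbb 1_{y_i\ne g_j(X_i)} .$$
Average over $i\in I_0$ and over $I$, and sum with the weights $\mu_j$. Since $67t_\iota\le\xi\gamma$ and $\mu_jt_j\le w_j$, we get
$$67B\le\xi\sum_j\mu_j\Gamma_j+67\sum_jw_je_j .$$
Substituting this into (6.3) proves (4.1). The last assertion of the theorem follows from Markov's inequality. □

### 6.2. Proof of Theorem 3.1.

Let $y^f\triangleq(f(X_i))_{i\le N}$. Apply (4.1) to $\hat y$, and use $\operatorname{Crit}(\hat y)\le\operatorname{Crit}(y^f)$. Since the examples are independent and identically distributed,
$$\mathbb E\,e_n(y^f)=\varepsilon_n(f),\qquad\mathbb E\,[r_n(y^f)-r(f^*)]=\phi_n(f).$$
Finally, $\mathbb EU\le0$ by Jensen's inequality. Taking expectations gives the result. □

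### 6.3. A discrete form of the rate.

In Sections 6.3 to 6.6, the letters $c$ and $C$ denote positive constants that depend only on $p$, unless stated otherwise. They may change from line to line.

Replacing $\phi$ by $\phi\wedge\varepsilon$ preserves (R1)–(R3) and does not change $\mathcal R_N$. By (1.1), it does not change $\mathcal P(A,\varepsilon,\phi,G)$ either. We therefore assume that $\phi\le\varepsilon$.

Put $z\triangleq2\mathcal R_N$ and $G_j\triangleq G(t_j)$. Taking $n=N$ and $t\ge1/2$ in (3.1) gives
$$z\ge N^{-p}/e.\tag{6.4}$$

Suppose that $z\le1/(2e)$. Let $J_0\ge1$ be the largest $j$ such that $t_jG_j\ge ez$. For $j\le J_0$, define
$$\lambda_j\triangleq\log(t_jG_j/z)\ge1,\qquad m_j\triangleq Nt_j^2/\lambda_j .$$
By (R2), $\log2\le\lambda_j-\lambda_{j+1}\le\log(2p)$ for $j<J_0$. Consequently, for $i\ge0$ and $j+i\le J_0$,
$$\lambda_j\ge\lambda_{j+i}+i\log2,\qquad c\,2^i\le m_j/m_{j+i}\le4^i.\tag{6.5}$$

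**Lemma 6.2.** *If $z\le1/(2e)$, there is an integer $1\le k\le J_0$ such that*
$$\text{(i) }cz\le\sum_{j=k}^{J_0}t_j\varepsilon(m_j)\le Cz,\qquad\text{(ii) }\phi(m_k)\le Cz,\qquad\text{(iii) }t_j\varepsilon(m_j)\le C\phi(m_j)\ \text{ for }k\le j\le J_0 .$$

*Proof.* Put $\theta_j\triangleq t_j\varepsilon(m_j)\wedge\phi(m_j)$. We first show that
$$\sum_{j\le J_0}\theta_j\asymp z.\tag{6.6}$$

For $t\in[t_j,2t_j]$, the choice $n=4m_j$ in (3.1) gives $t_j\Delta(t)\ge c\theta_j\wedge z$. Hence $z/2\ge\sum_j(c\theta_j\wedge z)$. No term of this sum can equal $z$, so $\sum_j\theta_j\le Cz$.

For the converse, note that for every $n_0>0$,
$$\Delta(t)\le\big[\varepsilon(n_0)\wedge\phi(n_0)/t\big]+G(t)e^{-Nt^2/n_0}.$$
Let $T\ge2$. We bound the integral of $\Delta$ on three kinds of intervals.

- On $[t_j,2t_j]$ with $j\le J_0$, take $n_0=m_j/T$. The integral is at most $T^p\theta_j+pze^{-(T-1)\lambda_j}$.
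- On $[t_{J_0}/T,t_{J_0}]$, take $n_0=m_{J_0}/T^3$. The integral is at most $T^{3p+1}\theta_{J_0}+ze^{-(T-1)\lambda_{J_0}}$.
- On $(0,t_{J_0}/T]$, use $\Delta\le G_{J_0+1}$. The integral is at most $2ez/T$.

By (6.5), $\sum_je^{-(T-1)\lambda_j}\le2e^{1-T}$. Therefore
$$z/2\le2T^{3p+1}\sum_j\theta_j+z\,\big[2(p+1)e^{1-T}+2e/T\big].$$
Choosing $T=T(p)$ so that the bracket is at most $1/4$ proves (6.6).

Now let $k$ be the largest $j\le J_0$ such that $\phi(m_j)\le2t_j\varepsilon(m_j)$. It exists because $j=1$ satisfies this inequality. Then $\phi(m_k)\le2\theta_k$, which gives (ii). For $j>k$, assertion (iii) holds and $\theta_j=t_j\varepsilon(m_j)$. By (R1) and (6.5),
$$\sum_{j\le k}\theta_j\le\sum_{j\le k}\phi(m_j)\le C\phi(m_k).\tag{6.7}$$

We next prove (iii) for $j=k$. If $k<J_0$, it follows from (iii) for $j=k+1$, since $m_k\asymp m_{k+1}$. If $k=J_0$, then (6.6) and (6.7) give $z\le C\phi(m_k)$. In that case (R3) gives
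$$t_{k+1}\varepsilon(m_k)\le p\,[t_{k+1}G_{k+1}+\phi(m_k)]\le p\,[ez+\phi(m_k)]\le C\phi(m_k).$$
Thus $t_k\varepsilon(m_k)\asymp\phi(m_k)\asymp\theta_k$, and (i) follows from (6.6) and (6.7). □

### 6.4. Proof of Theorem 3.2.

If $z>1/(2e)$, any schedule will do, because $\mathcal E\le1$. Otherwise, take $k$ from Lemma 6.2 and set
$$J=J_0+11,\qquad v=\lceil\log(4p)\rceil,\qquad u=v\vee\lceil\lambda_{J_0}\rceil.\tag{6.8}$$
We apply Theorem 3.1 with $f=f^*$ and $\xi=1/4$.

*The noise term.* For $j=J-i$,
$$\mathbb P(\xi\gamma<134t_j)\le G(2^{10}t_j)=G(2^it_{J_0+1})\le p^iG_{J_0}.$$
Moreover, $w_j\le2^it_J$ and $e^{-\ell_j}\le e^{-\lambda_{J_0}}(4p)^{-i}$. Hence
$$\mathbb PV_{1/4}\le7t_JG_{J_0+1}+48q\,t_JG_{J_0}e^{-\lambda_{J_0}}\le Cqz .$$

*The learning curves.* By (6.5) and (6.8), $\ell_j\le C\lambda_{j\wedge J_0}$. Thus $n_j$ is the integer part of a number that is at least $c\,m_{j\wedge J_0}$ when $j\ge k$, and at least $c\,2^{k-j}m_k$ when $j\le k$.

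By (R1), for every $x>0$,
$$\varepsilon_{\lfloor x\rfloor}(f^*)\le2^p\varepsilon(x),\qquad\phi_{\lfloor x\rfloor}(f^*)\le2^p\phi(x).$$
For $x<1$, this holds because the right-hand sides exceed one. It follows that
$$\sum_j\mu_j\phi_{n_j}(f^*)\le C\phi(m_k)$$
and
$$\sum_jw_j\varepsilon_{n_j}(f^*)\le Ct_k\varepsilon(m_k)\sum_{j\le k}2^{-(k-j)/p}+C\sum_{j=k}^{J_0}t_j\varepsilon(m_j).$$
Both quantities are at most $Cz$ by Lemma 6.2. □

### 6.5. Proof of Theorem 3.3.

Assume first that $z\le1/(2e)$, and take $k$ from Lemma 6.2. For $k\le j\le J_0$, assertion (i) gives
$$\varepsilon(m_j)\le Cz/t_j=C\,G_je^{-\lambda_j}\le C.\tag{6.9}$$
Let $c_1=c_1(p)>0$ be a small constant, to be fixed below. We take $C_0$ larger than $1/c_1$ and larger than the constant in (6.9). Since $\varepsilon(1)\ge C_0$, we then have $m_j>1$, and so $c_1m_j\varepsilon(m_j)\ge1$.

*The family.* For $k\le j\le J_0$, put
$$\omega_j\triangleq\frac1{12m_j},\qquad d_j\triangleq\lfloor c_1m_j\varepsilon(m_j)\rfloor,\qquad S_j\triangleq\lceil4e^{\lambda_j/2}\rceil .$$
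Level $j$ consists of $d_j$ groups of $S_j$ points, each point having mass $\omega_j$. All the groups are disjoint. By (6.9) and (6.5), the levels $i\ge j$ have total mass
$$\sum_{i=j}^{J_0}d_iS_i\omega_i\le Cc_1\sum_{i=j}^{J_0}G_ie^{-\lambda_i/2}\le Cc_1G_j .$$
For small $c_1$, this is at most $G_j\le1$. The remaining mass is put on one more point, whose label is always $0$.

In each group, one point is marked. At level $j$, the label is $1$ with probability $(1+t_j)/2$ at a marked point, and with probability $(1-t_j)/2$ at an unmarked point. Otherwise the label is $0$. Thus $f^*$ is the indicator of the marked points, and $\gamma=t_j$ at level $j$. The mass bound above shows that $\mathbb P(\gamma\le t)\le G(t)$ for all $t$. The law of $X$ does not depend on the marks.

*The learning curves.* Trained on clean labels, $A^\circ$ errs only at the marked points that it has not seen. With $x_j\triangleq n/m_j$, we get
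$$\varepsilon_n(f^*)\le c_1\sum_j\varepsilon(m_j)e^{-x_j/12},\qquad\phi_n(f^*)\le c_1\sum_jt_j\varepsilon(m_j)e^{-x_j/12}\le Cc_1\sum_j\phi(m_j)e^{-x_j/12}.$$
The last step uses assertion (iii).

For $h\in\{\varepsilon,\phi\}$, condition (R1) gives $h(m_j)\le h(n)\,(x_j^{1/p}\vee x_j^p)$. By (6.5), each dyadic interval contains at most $C$ of the $x_j$. Hence
$$\sum_j(x_j^{1/p}\vee x_j^p)\,e^{-x_j/12}\le C .$$
We can now fix $c_1$ so small that every member of the family belongs to $\mathcal P(A^\circ,\varepsilon,\phi,G)$.

*The risk.* Draw the marks uniformly and independently. Fix a group of level $j$, and condition on the marks of all other groups. Compare the law of the sample with the law in which this group has no marked point. The Kullback–Leibler divergence between them is
$$N\omega_jt_j\log\frac{1+t_j}{1-t_j}\le3N\omega_jt_j^2=\frac{\lambda_j}4 .$$
This quantity bounds the mutual information between the mark and the sample. By Fano's inequality, any estimator agrees with $f^*$ on the whole group with probability at most
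$$\frac{\lambda_j/4+\log2}{\log S_j}\le\frac12 .$$
A disagreement in the group adds at least $\omega_jt_j$ to the excess risk. The average excess risk is therefore at least
$$\frac12\sum_jd_j\omega_jt_j\ge\frac{c_1}{48}\sum_{j=k}^{J_0}t_j\varepsilon(m_j)\ge cz .$$

*The case $z>1/(2e)$.* Formula (3.1) and (R1) show that $\mathcal R_N\le1$, that $\mathcal R_{2N}\ge2^{-p}\mathcal R_N$, and that $\mathcal R_N\to0$. Let $N'$ be the first number of the form $2^iN$ such that $2\mathcal R_{N'}\le1/(2e)$. Then $\mathcal R_{N'}\ge c\ge c\,\mathcal R_N$. The lower bound for $N'$ examples also applies to estimators that use only $N$ of them. □

### 6.6. Proof of Theorem 3.4.

The definition of $\pi_m$ gives
$$\sum_{s,i}\nu(s,i)\,t_i\,W_{m-1}(s,i)\,x_m(s)=0 .$$
So $\sum_{s,i}\nu(s,i)W_m(s,i)$ does not depend on $m$, and $\nu(s,i)W_N(s,i)\le1$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\sum_mx_m(s)\le t_i\sum_mx_m(s)^2+\frac{\log\nu(s,i)^{-1}}{t_i}.$$
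The quantity $x_m(s)^2$ is at most the $\pi_m$-probability that $\hat f_{s'}$ and $\hat f_s$ disagree at $X_{N+m}$. Since $\pi_m$ and the classifiers are independent of $Z_{N+m}$, taking expectations gives
$$\mathbb E\,\mathcal E(\bar f)\le\mathbb E\,\mathcal E(\hat f_s)+t_i\,\mathbb E\big[\mathbb P_{\bar f,f^*}+\mathbb P_{\hat f_s,f^*}\big]+\frac{\log\nu(s,i)^{-1}}{Nt_i}.$$
By (1.1), every classifier $g$ satisfies $t_i\mathbb P_{g,f^*}\le t_iG(2t_i)+\mathcal E(g)/2$. Hence
$$\mathbb E\,\mathcal E(\bar f)\le3\,\mathbb E\,\mathcal E(\hat f_s)+4t_iG(2t_i)+\frac{2\log\nu(s,i)^{-1}}{Nt_i}.$$

The theorem is trivial if $z>1/(2e)$, and so is its bound for any $t<1/N$. Otherwise, take the schedule (6.8), and choose $i$ such that $2t_i\le t<4t_i$. By (6.4), the integers $J,k,u,v,i$ are all at most $C\log(2N)$. Thus $\log\nu(s,i)^{-1}\le C\log\log(16N)$. The bound of Section 6.4 on $\mathbb E\,\mathcal E(\hat f_s)$ completes the proof. □

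### 6.7. Proof of Corollary 5.1.

In this section, constants depend on $(a,b,\alpha)$. Conditions (R1) and (R2) are immediate. Condition (R3) is clear when $n\le d$ or $t\le(d/n)^{b-a}$. In the remaining case,
$$G(t)\ge t^\alpha\ge(d/n)^{\alpha(b-a)}\ge(d/n)^a .$$

After rescaling $n$, we may assume that $d=1$ and $N=x$. We may also assume that $x$ is large, since for bounded $x$ all the quantities involved are of order one. Put
$$t_*\triangleq x^{-a/(2a+\alpha)},\qquad n_*\triangleq xt_*^2 .$$
Then $n_*^{-a}=t_*^\alpha$ and $n_*^{-b}\ge t_*^{1+\alpha}$, with equality in the latter when $\alpha(b-a)=a$. The bound $\Delta\le G$ and the choice $n=n_*$ in (3.1) show that $\int_0^{t_*}\Delta\asymp t_*^{1+\alpha}$.

For $t\ge t_*$, put $n(t)\triangleq xt^2/\log(et/t_*)$. We claim that
$$\Delta(t)\asymp n(t)^{-a}\wedge\big(n(t)^{-b}/t\big).$$
For the lower bound, take $n=n(t)/a$ in (3.1). The third term is then at least $c\,t_*^\alpha(t/t_*)^{-a}\ge c\,n(t)^{-a}$.

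For the upper bound, take $n_0=n(t)/T$ as in Section 6.3, with $T=\alpha+2b+1$. The third term is then at most $C\,t_*^\alpha(t/t_*)^{-2b-1}$. This is at most a constant times each of $n(t)^{-a}$ and $n(t)^{-b}/t$, which proves the claim. Thus
$$\mathcal R_N\asymp t_*^{1+\alpha}+\int_{t_*}^1\big[t\,n(t)^{-a}\wedge n(t)^{-b}\big]\frac{dt}t .$$

If $a>1/2$, the first term of the minimum bounds the integral by $Ct_*^{1+\alpha}$. If $\alpha(b-a)=a$, the second term gives the same bound.

In the remaining cases, the two terms are of the same order at
$$\tau\triangleq(\log x/x)^{(b-a)/(1+2(b-a))},$$
and $\log(\tau/t_*)\asymp\log x$. The integral over $[\tau,1]$ is at most
$$C\,n(\tau)^{-b}\asymp(\log x/x)^{b/(1+2(b-a))}.$$
The integral over $[t_*,\tau]$ is of the order of
$$x^{-a}\int_{t_*}^\tau t^{-2a}\,\big[\log(et/t_*)\big]^a\,dt .$$
This is of order $n(\tau)^{-b}$ when $a<1/2$, and of order $x^{-1/2}(\log x)^{3/2}$ when $a=1/2$. In both cases it dominates the other contributions.

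The last three assertions follow from Theorems 3.2, 3.3 and 3.4. For the last one, note that $\mathcal R_N\ge c\,t_*^{1+\alpha}$, and that $\frac{a(1+\alpha)}{2a+\alpha}<\frac{1+\alpha}{2+\alpha}$ when $a<1$ and $\alpha>0$. □

## References

1. N. Alon, S. Hanneke, S. Moran and T. Waknine, *Uniform convergence at optimal rate and scale*, arXiv:2610.24336, 2026.
2. J.-Y. Audibert, *A better variance control for PAC-Bayesian classification*, Preprint, Laboratoire de Probabilités et Modèles Aléatoires, 2004.
3. J.-Y. Audibert and O. Bousquet, *Combining PAC-Bayesian and generic chaining bounds*, J. Mach. Learn. Res. **8** (2007), 863–889.
4. J.-Y. Audibert and A. B. Tsybakov, *Fast learning rates for plug-in classifiers*, Ann. Statist. **35** (2007), 608–633.
5. S. Ben-David, D. Pál and S. Shalev-Shwartz, *Agnostic online learning*, Conference on Learning Theory, 2009.
6. C. E. Brodley and M. A. Friedl, *Identifying mislabeled training data*, J. Artificial Intelligence Res. **11** (1999), 131–167.
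7. O. Catoni, *PAC-Bayesian supervised classification: the thermodynamics of statistical learning*, IMS Lecture Notes Monograph Series, vol. 56, 2007.
8. K. Chaudhuri and S. Dasgupta, *Rates of convergence for nearest neighbor classification*, Advances in Neural Information Processing Systems, 2014.
9. P. Gaillard, G. Stoltz and T. van Erven, *A second-order bound with excess losses*, Conference on Learning Theory, 2014.
10. S. Hanneke, Q. Meng and A. Shaeiri, *Representation preserving multiclass agnostic to realizable reduction*, International Conference on Machine Learning, 2025.
11. S. Hanneke, H. Wang and M. Xu, *Optimal learning under Tsybakov noise*, arXiv:2608.08416, 2026.
12. D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A **69** (1995), 217–232.
13. D. Haussler, N. Littlestone and M. K. Warmuth, *Predicting {0,1}-functions on randomly drawn points*, Inform. and Comput. **115** (1994), 248–292.
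14. M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan, *Realizable learning is all you need*, TheoretiCS **3** (2024), article 2.
15. N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, Technical report, University of California, Santa Cruz, 1986.
16. E. Mammen and A. B. Tsybakov, *Smooth discrimination analysis*, Ann. Statist. **27** (1999), 1808–1829.
17. P. Massart and É. Nédélec, *Risk bounds for statistical learning*, Ann. Statist. **34** (2006), 2326–2366.
18. A. B. Tsybakov, *Optimal aggregation of classifiers in statistical learning*, Ann. Statist. **32** (2004), 135–166.
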